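\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}

\newcommand{\re}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tphi}{\tilde\varphi}
\newcommand{\tpsi}{\tilde\psi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}

\title{On the solution set as a complete invariant\\ of over-parametrized PL losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

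\begin{document}
\maketitle

\begin{abstract}
The Polyak-{\L}ojasiewicz (PL) condition suits over-parametrized learning because it allows large, curved sets of solutions and survives non-linear changes of coordinates. In this note we classify PL losses up to such changes of coordinates. We show that two PL functions with Lipschitz gradients and the same solution set differ by a bi-Lipschitz reparametrization, once a single unused parameter is added. No assumption is made on the solution set, and the distortion is $\kappa^{O(\kappa)}$ in every dimension, where $\kappa$ is the condition number. It follows that, up to unused parameters, a PL loss is a reparametrized convex function exactly when its solution set is a reparametrized convex set. The theorem is sharp in two ways. Distortion $\kappa^{\Omega(\kappa)}$ can be unavoidable however many parameters are added. With no added parameter the statement fails in $\re^6$, even for homeomorphisms.
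\end{abstract}

\section{Introduction}

The PL condition $\|\nabla\cL\|^2\ge\alpha\cL$ has become a standard replacement for convexity in the analysis of over-parametrized models. It gives exponential convergence of gradient descent~\cite{Polyak,KNS16} and, as Bassily, Belkin and Ma showed~\cite{BBM}, of SGD in the interpolation setting. Much less is known about what a PL loss looks like.

Two of the arguments made in~\cite{BBM} for preferring PL to convexity are geometric. The condition admits manifolds of global minima, and it is preserved by well-conditioned changes of coordinates.\footnote{We mean the invertible case of \cite[Claim 1]{BBM}. The chain rule transfers the PL inequality to $f\circ\Phi$ when $J_\Phi J_\Phi^T$ is bounded below. Transferring the Lipschitz continuity of the gradient takes further hypotheses on $\Phi$. Our proofs use neither fact.} So there are two evident ways in which PL losses can differ from each other: in their solution sets, and in the coordinates in which they are written. We show that, after adding one parameter on which the loss does not depend, there is no third way.

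This has several consequences.
\begin{itemize}
\item {\it The interpolating solutions determine the landscape.} Under interpolation, the minimizers of $\cL=\frac1n\sum_i\ell_i$ are the parameters that fit all the data. This set depends only on the model and the data. Changing the loss function or reweighting the examples is therefore a change of coordinates, as long as the objective remains smooth and PL.

\item {\it A criterion for hidden convexity.} To decide whether a PL loss is a convex function in disguise, it suffices to examine its solution set. For example, if that set is the graph of a Lipschitz map, the loss is a reparametrized linear least squares objective.

\item {\it The price of convex coordinates.} Even when convex coordinates exist, the best ones may have distortion $\kappa^{\Omega(\kappa)}$. Gradient descent halves such a loss in $O(\kappa)$ steps, yet every bi-Lipschitz convex reformulation of it is exponentially ill-conditioned.
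\end{itemize}

\noindent{\bf Technical contributions:}
Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:main}. It holds in any Hilbert space and for arbitrary solution sets, which may be unbounded and need not be manifolds. The change of coordinates is explicit. It alternates between the gradient flows of the two losses a bounded number of times, with the added parameter serving as a clock. Section~\ref{sec:impl} derives the classification. Section~\ref{sec:lower} shows that the optimal logarithm of the distortion is $\Theta(\kappa\log\kappa)$, and Section~\ref{sec:param} shows that the added parameter cannot be dropped. Only that last section relies on substantial results from topology. Our maps are bi-Lipschitz and are not claimed to be differentiable everywhere. They act on the empirical risk, and they need not carry SGD trajectories to SGD trajectories.

\paragraph{Examples and Related Work:}
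The basic examples of PL functions are strongly convex functions of a linear map~\cite{KNS16} and least squares losses with a uniformly conditioned tangent kernel~\cite{LZB}. Squared norms of bi-Lipschitz maps are used in~\cite{WDM} to build networks that are PL by design. Whether PL functions are essentially strongly convex is among the issues discussed in the retrospective~\cite{KNS26}.

The closest work is that of Boumal, Criscitiello and Rebjock~\cite{BCR}, extended by Sontag~\cite{Sontag}. They prove that a $C^\infty$ PL function on $\re^d$ with solution set $S$ becomes $(x,v)\mapsto\|v\|^2$ under a diffeomorphism $\re^d\to S\times\re^k$. They also add one unused variable, in their case to make $S\times\re$ diffeomorphic to a Euclidean space. These theorems do not bound the distortion of the map, so they do not preserve PL constants. They also rest on $S$ being a manifold, which can fail in the Lipschitz-gradient class of~\cite{BBM}. For instance, $x^2y^2/(x^2+y^2)$ vanishes on a cross~\cite{RB}. Qualitative normal forms for functions with a single critical point were obtained earlier in~\cite{GSW,KS}, using the Poincar\'e conjecture.

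We borrow several classical ideas. On a single level set, our construction is the ``wrapping up'' argument of geometric topology, which turns $M\times\re\cong N\times\re$ into $M\times S^1\cong N\times S^1$ for compact $M,N$ (see~\cite{Siebenmann,HR}). The uniqueness of mapping cylinder neighborhoods~\cite{KR} is a related topological statement. The new point is to carry this out on all level sets at once, with uniform Lipschitz bounds. The lower bound uses the helices of von Neumann and Schoenberg~\cite{vNS}, the vector field behind the conformal barycenter~\cite{DE}, Lasry--Lions regularization~\cite{LL}, and the filling area of loops as an obstruction~\cite{Gromov}. Section~\ref{sec:param} follows Milnor's use of torsion to distinguish h-cobordant manifolds~\cite{Milnor61}.

\section{The Solution Set Determines a PL Loss}\label{sec:main}

Throughout, $\cH,\cH',\cK$ are real Hilbert spaces, and $C$ denotes an absolute constant whose value may change from line to line.

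\begin{defn}[Smooth PL function]
Let $f:\cH\to\re$ be differentiable with $\inf f=0$. It is \emph{$\lambda$-smooth} if $\nabla f$ is $\lambda$-Lipschitz, and \emph{$\alpha$-PL} if $\|\nabla f\|^2\ge\alpha f$ everywhere. If both hold and $2\lambda/\alpha\le\kappa$, we say that $f$ has \emph{condition number at most $\kappa$}. Its \emph{solution set} is $S_f=\{x:f(x)=0\}$.
\end{defn}

A map $\Phi$ is \emph{$D$-bi-Lipschitz} if it is a bijection and $\Lip(\Phi),\Lip(\Phi^{-1})\le D$, where $D\ge1$. Its \emph{distortion} is $\Lip(\Phi)\Lip(\Phi^{-1})$.

\begin{theorem}\label{thm:main}
Let $f:\cH\to\re$ and $g:\cH'\to\re$ be $\lambda$-smooth and $\alpha$-PL, and let $\kappa=\max\{2,2\lambda/\alpha\}$. Suppose that a $D$-bi-Lipschitz map $\Psi:\cH\to\cH'$ takes $S_f$ onto $S_g$. Then there is a $(\kappa D)^{C\kappa}$-bi-Lipschitz map $\Phi=(\Phi_1,\Phi_2):\cH\times\re\to\cH'\times\re$ such that
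\[
g\big(\Phi_1(x,z)\big)=f(x)\qquad\text{for all }(x,z)\in\cH\times\re,
\]
and $\Phi(x,z)=(\Psi(x),z)$ for $x\in S_f$. In particular, if $\cH=\cH'$ and $S_f=S_g$, the distortion is at most $\kappa^{C\kappa}$.
\end{theorem}

We write $\lip F(x)=\limsup_{y\to x}\|F(y)-F(x)\|/\|y-x\|$. A map on a Hilbert space with $\lip F\le\Lambda$ everywhere is $\Lambda$-Lipschitz, as one sees by restricting it to segments. We first record the standard properties of the gradient flow, in a convenient time scale.

\begin{lem}\label{lem:flow}
Let $f$ be as in Theorem~\ref{thm:main} and put $r=\sqrt{2f/\lambda}$. Then $S_f\neq\emptyset$, the function $r$ is $1$-Lipschitz, and $r\le\dist(\cdot,S_f)\le\sqrt\kappa\,r$. Moreover, there is a flow $(\varphi_t)_{t\in\re}$ on $\cH$ with
\[
r\circ\varphi_t=e^t r,\qquad \Lip(\varphi_t)\le e^{(\kappa+2)|t|},\qquad \|\partial_t\varphi_t(x)\|\le\sqrt\kappa\,r(\varphi_t(x)).
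\]
\end{lem}

\begin{proof}
Smoothness and non-negativity give $\|\nabla f\|^2\le2\lambda f$. Hence $\kappa^{-1/2}\le\|\nabla r\|\le1$ outside $S_f$. For $x\in S_f$, smoothness gives $r(y)\le\|y-x\|$. So $r$ is $1$-Lipschitz.

Let $X=2f\nabla f/\|\nabla f\|^2$ outside $S_f$ and $X=0$ on $S_f$. Then $\|X\|\le\sqrt\kappa\,r$, so $\lip X\le\sqrt\kappa$ on $S_f$. The derivative of $v\mapsto v/\|v\|^2$ has norm $\|v\|^{-2}$, so outside $S_f$ we have $\lip X\le2+2\lambda f/\|\nabla f\|^2\le\kappa+2$. Thus $X$ is $(\kappa+2)$-Lipschitz. Along its flow $\frac{d}{dt}f=2f$, which gives the three displayed properties. The backward trajectory of $x$ has length at most $\sqrt\kappa\,r(x)$, so it converges to a point of $S_f$ within that distance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r,\varphi_t$ be given by Lemma~\ref{lem:flow} for $f$, and $r',\varphi_t'$ for $g$. Put $s=r'\circ\Psi$ and $\psi_t=\Psi^{-1}\varphi_t'\Psi$. Then $s$ is $D$-Lipschitz, $s\circ\psi_t=e^ts$, the map $\psi_t$ is $D^2e^{(\kappa+2)|t|}$-Lipschitz, and the curve $t\mapsto\psi_t(x)$ has speed at most $D\sqrt\kappa\,s(\psi_t(x))$. Both flows preserve $M=\cH\setminus S_f$. By the distance bounds in the lemma,
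\begin{equation}\label{eq:compare}
|\log r-\log s|\le A:=1+\log(\kappa D)\quad\text{on }M.
\end{equation}
We construct a bi-Lipschitz map $\Phi$ of $\cH\times\re$ that fixes $S_f\times\re$ pointwise and satisfies $s(\Phi_1(x,z))=r(x)$. Composing it with $\Psi\times\mathrm{id}$ proves the theorem. Set $L=8A$.

\medskip\noindent\emph{Step 1: passing from one flow to the other.}
Fix a level $\rho>0$, and put $p=\log(r/\rho)$ and $q=\log(s/\rho)$ on $M$. Let $\chi:\re\to[0,1]$ equal $1$ on $(-\infty,A]$, vanish on $[A+1,\infty)$, and be affine in between. Let $\tau_t$ and $\sigma_t$ be the flows on $\re$ of $\dot u=\chi(u)$ and $\dot u=\chi(-u)$. Define two flows on $M$ by
\[
\tphi_t(x)=\varphi_{\tau_t(p(x))-p(x)}(x),\qquad \tpsi_t(x)=\psi_{\sigma_t(q(x))-q(x)}(x).
\]
The flow $\tphi$ follows $\varphi$ at full speed where $p\le A$, and is at rest where $p\ge A+1$. The flow $\tpsi$ follows $\psi$ at full speed where $q\ge-A$, and is at rest where $q\le-A-1$. For $\ell\in[L,2L]$ consider the bijection
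\[
T=\tpsi_{\ell-L}\,\tphi_{\ell-L}\,\tpsi_L\,\tphi_L:M\to M.
\]

\begin{claim}\label{claim:T}
If $p(x)\le-3L$, then $Tx=\varphi_\ell x$. If $p(x)\ge L$, then $Tx=\psi_\ell x$. For every $x\in M$ we have $p(Tx)\ge p(x)+L/2$.
\end{claim}

If $p(x)\le-3L$, the points $\varphi_tx$ with $0\le t\le\ell$ have $p\le-L$, and hence $q\le-7A$. There $\tphi$ runs at full speed and $\tpsi$ is at rest. If $p(x)\ge L$, the points $\psi_tx$ with $t\ge0$ have $q\ge7A$ and $p\ge6A$, and the roles are exchanged.

For the last assertion, note that in forward time $\tphi$ does not decrease $p$. The flow $\tpsi$ does not decrease $q$, so by~\eqref{eq:compare} it decreases $p$ by at most $2A$. Let $y=\tphi_Lx$. Either $p(y)=p(x)+L$, or $p(y)\ge A$. In the second case $q(y)\ge0$, so $\tpsi_L$ raises $q$ by exactly $L$. In both cases $p(\tpsi_Ly)\ge p(x)+L-2A$. The remaining two factors of $T$ lose at most $2A$, and $L-4A=L/2$. This proves the claim.

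By Claim~\ref{claim:T}, for each $x\in M$ the sequences
\[
T^n\varphi_{-n\ell}x,\qquad \varphi_{n\ell}T^{-n}x,\qquad \psi_{-n\ell}T^nx,\qquad T^{-n}\psi_{n\ell}x
\]
are eventually constant as $n\to\infty$. Their limits define maps $h_-,h_-^{-1},h_+,h_+^{-1}$, respectively, with $h_-\varphi_\ell=Th_-$ and $h_+T=\psi_\ell h_+$. So $h=h_+h_-$ is a bijection of $M$ and
\begin{equation}\label{eq:conj}
h\,\varphi_\ell=\psi_\ell\,h.
\end{equation}
The claim also tells us when the sequences stabilize. If $|p(x)|\le4L$, then $-18L\le p(\varphi_{-7\ell}x)\le-3L$. If $|q(x)|\le4L$, then $L\le p(\psi_{7\ell}x)\le19L$. Since $T^{44}$ raises $p$ by at least $22L$,
\begin{equation}\label{eq:finite}
h=\psi_{-37\ell}\,T^{44}\varphi_{-7\ell}\ \text{ on }\{|p|\le4L\},\qquad
h^{-1}=\varphi_{37\ell}\,T^{-44}\psi_{7\ell}\ \text{ on }\{|q|\le4L\}.
\end{equation}

\noindent\emph{Step 2: assembling the levels.}
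For $\rho\in[2^j,2^{j+1}]$, $j\in\Z$, choose $\ell=2^{j+1}L/\rho$. When $\rho$ is a power of two, this prescribes both $\ell=L$ and $\ell=2L$. The corresponding maps $T$ are $\tpsi_L\tphi_L$ and its square, and they produce the same limits $h_\pm$. So we get one well-defined map $h_\rho$ for each $\rho>0$.

The maps
\[
E_\rho:\{r=\rho\}\times\re\to M,\ \ (x,z)\mapsto\varphi_{z/\rho}x,\qquad
E'_\rho:\{s=\rho\}\times\re\to M,\ \ (x,z)\mapsto\psi_{z/\rho}x
\]
are bijections, with inverses $y\mapsto(\varphi_{-p(y)}y,\rho p(y))$ and $y\mapsto(\psi_{-q(y)}y,\rho q(y))$. Define
\[
\Phi=(E'_\rho)^{-1}h_\rho E_\rho\ \text{ on }\{r=\rho\}\times\re,\qquad \Phi=\mathrm{id}\ \text{ on }S_f\times\re.
\]
This is a bijection of $\cH\times\re$ with $s(\Phi_1(x,z))=r(x)$. On the band $B_j=\{2^j\le r\le2^{j+1}\}\times\re$, the number $P_j=\rho\ell=2^{j+1}L$ is constant. By~\eqref{eq:conj},
\begin{equation}\label{eq:period}
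\Phi(x,z+P_j)=\Phi(x,z)+(0,P_j)\quad\text{on }B_j.
\end{equation}

\noindent\emph{Step 3: Lipschitz bounds.}
We show that on each band
\begin{equation}\label{eq:band}
\lip(\Phi|_{B_j})\le e^{C\kappa L},\qquad \|\Phi(x,z)-(x,z)\|\le e^{CL}\,r(x).
\end{equation}
Replacing $r$ by $2^{-j}r(2^j\cdot)$ and $\varphi_t$ by $2^{-j}\varphi_t(2^j\cdot)$, and likewise for $s$ and $\psi_t$, preserves all the bounds on these maps and conjugates $\Phi$ by a dilation. So we may assume $j=0$. By~\eqref{eq:period} we may also assume $|z|\le P_0$. Then $|p(E_\rho(x,z))|\le2L$, so~\eqref{eq:finite} applies at $(x,z)$ and at all nearby points of $B_0$.

Thus $\Phi$ is computed there by setting $\rho=r(x)\in[1,2]$ and $y=x$, and then performing a fixed sequence of $180$ moves. Each move replaces $y$ by $\varphi_ty$ or $\psi_ty$. The time $t$ is one of
\[
z/\rho,\quad -7\ell,\quad -37\ell,\quad \tau_u(p(y))-p(y),\quad \sigma_u(q(y))-q(y),\quad -q(y),
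\]
where $\ell=2L/\rho$ and $u\in\{L,\ell-L\}$. The second component of $\Phi$ is the value of $\rho q(y)$ before the last move.

Inductively, each move has $|t|\le CL$, and each intermediate point has $r,s\in[e^{-CL},e^{CL}]$. The flows $\tau_u,\sigma_u$ are $e^{u}$-Lipschitz in space and $1$-Lipschitz in time, and $\kappa,D\le e^L$. So each $t$ has $\lip t\le e^{CL}$ as a function of $(y,z,\rho)$. By the bounds on the two flows, each move has pointwise Lipschitz constant at most $e^{C\kappa L}$ in these variables and displaces $y$ by at most $e^{CL}$. The number of moves is an absolute constant, so~\eqref{eq:band} follows.

A point of $M\times\re$ has a neighborhood covered by the one or two bands containing it. Hence $\lip\Phi\le e^{C\kappa L}$ on $M\times\re$. On $S_f\times\re$, the second bound in~\eqref{eq:band} and $r\le\dist(\cdot,S_f)$ give $\lip\Phi\le1+e^{CL}$. Therefore $\Lip(\Phi)\le e^{C\kappa L}\le(\kappa D)^{C\kappa}$. The same argument applies to $\Phi^{-1}=E_\rho^{-1}h_\rho^{-1}E'_\rho$, using the bands of $s$ and the second formula in~\eqref{eq:finite}.
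\end{proof}

\section{A Converse to Transformation Invariance and Its Implications}\label{sec:impl}

Call $f:\cH\to\re$ and $g:\cH'\to\re$ \emph{stably equivalent} if, for some $k,k'\ge0$, there is a bi-Lipschitz map $\Phi:\cH\times\re^k\to\cH'\times\re^{k'}$ with $g(\Phi_1(x,z))=f(x)$. Call sets $S\subseteq\cH$ and $S'\subseteq\cH'$ stably equivalent if some bi-Lipschitz map between such products takes $S\times\re^k$ onto $S'\times\re^{k'}$.

\begin{corollary}\label{cor:class}
Let $f$ and $g$ be smooth PL functions.
\begin{enumerate}
\item $f$ and $g$ are stably equivalent if and only if $S_f$ and $S_g$ are.
\item $f$ is stably equivalent to a convex function if and only if $S_f$ is stably equivalent to a convex set.
\item $f$ is stably equivalent to a strongly convex function of a linear map if and only if $S_f$ is stably equivalent to a linear subspace.
\end{enumerate}
\end{corollary}

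\begin{proof}
An equivalence of functions matches their sets of minimizers. That set is convex for a convex function, and affine for a strongly convex function of a linear map. This proves the ``only if'' statements.

Unused parameters change neither the smoothness constant nor the PL constant. So the ``if'' part of the first statement is Theorem~\ref{thm:main}, applied with the larger $\lambda$ and the smaller $\alpha$. For the other two, take $g=\frac\lambda2\dist(\cdot,Q)^2$, where $Q$ is the (necessarily closed) convex set or subspace. This function is convex, $\lambda$-smooth and $2\lambda$-PL. For a subspace it equals $\frac\lambda2\|Px\|^2$, where $P$ is the projection onto $Q^\perp$.
\end{proof}

The class in the third statement is the one studied in~\cite[Section 4]{BBM}. A concrete case arises when the interpolation equations determine some of the parameters as Lipschitz functions of the others. Here we get a converse to the fact that a well-conditioned tangent kernel implies the PL condition~\cite{LZB}.

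\begin{corollary}\label{cor:graph}
Let $f:\re^d\to\re$ be $\lambda$-smooth and $\alpha$-PL, and let $\kappa=\max\{2,2\lambda/\alpha\}$. Suppose that $S_f$ is the graph of a $D$-Lipschitz map $u:\re^{d-n}\to\re^n$, with $n\ge1$. Then there is a Lipschitz map $F:\re^{d+1}\to\re^n$ such that $f(x)=\frac\lambda2\|F(x,z)\|^2$ for all $(x,z)$ and, almost everywhere,
\[
\Lambda^{-2}I\preceq J_FJ_F^T\preceq\Lambda^2I,\qquad\Lambda=\big(\kappa(1+D)\big)^{C\kappa}.
\]
\end{corollary}

\begin{proof}
The shear $\Psi(x_1,x_2)=(x_1,x_2-u(x_1))$ is $(1+D)$-bi-Lipschitz. It takes $S_f$ onto the solution set of $g=\frac\lambda2\|x_2\|^2$. Apply Theorem~\ref{thm:main} and let $F$ be the $x_2$-component of $\Phi$. The map $\Phi$ is differentiable almost everywhere, and the singular values of its derivative lie in $[\Lambda^{-1},\Lambda]$.
\end{proof}

\section{Optimality of the Distortion}\label{sec:lower}

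The bound $\kappa^{C\kappa}$ in Theorem~\ref{thm:main} is optimal up to the value of $C$. This is already so when $g$ is the quadratic $\frac\lambda2\|x\|^2$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\kappa_0>0$ such that, for every $\kappa\ge\kappa_0$, there are $d$ and a function $f:\re^d\to\re$ with condition number at most $\kappa$, with $S_f=\{0\}$, and with the following property. If $\Phi:\re^d\times\cK\to\cH'$ is bi-Lipschitz, $g:\cH'\to\re$ has convex sublevel sets, and $g(\Phi(x,v))=f(x)$ for all $(x,v)$, then $\Phi$ has distortion at least $\kappa^{c_0\kappa}$.
\end{theorem}

We first build a PL function whose valley follows a fractal curve of dimension proportional to $\kappa$. We then use it to produce a short loop that bounds only very large discs in a sublevel set.

\begin{lem}\label{lem:valley}
There are absolute constants $a_0,B,B',R>0$ with the following property. For all $a\in(0,a_0]$ and $\delta\in(0,1]$, there are a finite-dimensional Euclidean space $V$, a point $x_*\in V$ with $\|x_*\|\le2$, and a function $G:V\to[0,\infty)$ such that:
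\begin{enumerate}
\item[(a)] $G$ is $C$-smooth and $(a/C)$-PL, and $G(0)=G(x_*)=0$.
\item[(b)] $G(x)=B+B'\|x\|^2$ for $\|x\|\ge R$.
\item[(c)] If $0=x_0,x_1,\dots,x_n=x_*$ satisfy $G(x_j)\le\delta^2$ and $\|x_{j+1}-x_j\|\le\delta$, then $n\ge(C\delta)^{-2/a}$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{The curve.} Take $a_0\le1/10$ and let $\Omega=\{w=y+i\theta:0\le y,\theta\le1\}\subset\mathbb C$. The measure $d\nu=a\,t^{-1-a}dt/\Gamma(1-a)$ on $(0,\infty)$ satisfies $\int(1-e^{-ut})\,d\nu=u^a$ for $\RE u\ge0$. Let $\iota(w)$ be the function $t\mapsto1-e^{-wt}$ in the complex space $L^2(\nu)$, which we regard as a real Hilbert space. With $\rho(w)=(2y)^{a/2}$, we have
\begin{equation}\label{eq:metric}
\|\iota(w)-\iota(w')\|^2=2\RE(w+\bar w')^a-\rho(w)^2-\rho(w')^2.
\end{equation}
So $\iota$ is continuous, $\iota(0)=0$, and $\|\iota\|\le2$. For $y>0$ it is smooth, and
\begin{equation}\label{eq:Diota}
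\|D\iota(w)\xi\|^2=a(1-a)(2y)^{a-2}|\xi|^2\qquad(\xi\in\mathbb C).
\end{equation}
Two special cases of~\eqref{eq:metric} are
\begin{equation}\label{eq:special}
\|\iota(i\theta)-\iota(i\theta')\|^2\ge|\theta-\theta'|^a,\qquad
\|\iota(w)-\iota(w')\|\le\rho(w')\ \text{ if }\theta=\theta'\text{ and }y\le y'.
\end{equation}
The curve is $\mathcal C=\{\iota(i\theta):0\le\theta\le1\}$, and $x_*=\iota(i)$ is its endpoint.

\medskip\noindent\emph{A distance-like function.} Fix $c=10^{-4}$. For $w\in\Omega$ with $y>0$ define
\[
r_w(x)=c\rho(w)+\frac{\|x-\iota(w)\|^2}{\rho(w)},\qquad r(x)=\inf_w r_w(x).
\]
By~\eqref{eq:special}, $r$ vanishes on $\mathcal C$, and $\dist(x,\mathcal C)\le\|x-\iota(w)\|+\rho(w)\le2r_w(x)/c$. Hence
\begin{equation}\label{eq:rdist}
\dist(x,\mathcal C)\le 2r(x)/c.
\end{equation}
If $\rho=\rho(w)\le1/2$, increase $y$ to obtain $w'\in\Omega$ with $\rho(w')=2\rho$. Then
\[
r(x)\le r_{w'}(x)\le2c\rho+\frac{(\|x-\iota(w)\|+2\rho)^2}{2\rho}\le\tfrac34r_w(x)+7\rho.
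\]
It follows that
\begin{equation}\label{eq:scale}
r_w(x)\le1.1\,r(x)\quad\Longrightarrow\quad\rho(w)\ge\min\{r(x)/40,\,1/2\}.
\end{equation}
By~\eqref{eq:rdist} and~\eqref{eq:scale}, near any $x\notin\mathcal C$ the infimum is a minimum over a fixed compact subset of $\{y>0\}$. Since $r$ is also upper semicontinuous and vanishes on $\mathcal C$, it is continuous. We call $w$ \emph{active} at $x$ if $r_w(x)=r(x)$. The main step is to show that $r$ has no approximate critical points.

\begin{claim}\label{claim:slope}
If $\|x\|\le4$ and $r(x)>0$, then every convex combination of the vectors $\nabla r_w(x)$, with $w$ active at $x$, has norm at least $\sqrt a/C$.
\end{claim}

Put $t=r(x)$. Testing a point with $\rho=1$ gives $t\le37$, so active points satisfy $t/74\le\rho\le t/c$. Since $\nabla r_w(x)=2(x-\iota(w))/\rho(w)$, the convex combination is a multiple, by a factor at least $2c/t$, of
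\[
v=\sum_kp_k\big(x-\iota(w_k)\big).
\]
Here the points $w_k=y_k+i\theta_k$ are active and $(p_k)$ is a probability vector. We assume that $\|v\|\le\varepsilon\sqrt a\,t$, for a small absolute constant $\varepsilon$, and derive a contradiction.

Let $w$ be active and put $\gamma(w)=\frac{t}{2\rho(w)}-c$, so that $\gamma(w)\ge-c/2$. Differentiate $r_w(x)$ with respect to $w$ in the direction $2y\zeta$, where $\zeta\in\mathbb C$. The derivative of $\rho$ is $a\rho\RE\zeta$. Using $x-\iota(w)=v+\sum_kp_k(\iota(w_k)-\iota(w))$ and~\eqref{eq:metric}, the derivative of $r_w(x)$ divided by $2a\rho$ equals
\[
\RE\bigg[\zeta\bigg(\sum_kp_k\Big(\frac{2y}{w+\bar w_k}\Big)^{1-a}-1-\gamma(w)\bigg)\bigg]-\frac{\langle v,D\iota(w)(2y\zeta)\rangle}{a\rho^2}.
\]
It is non-negative if $\zeta$ is \emph{feasible}, meaning that $w+\eta\zeta\in\Omega$ for small $\eta>0$. By~\eqref{eq:Diota}, the last term has absolute value at most $74\varepsilon|\zeta|$. Define
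\[
m(w,w')=\frac{2y}{w+\bar w'}-1=\frac{\bar w-\bar w'}{w+\bar w'},\qquad \mu(w)=\sum_kp_k\,m(w,w_k).
\]
We have $|m|<1$, and $|u^{1-a}-u|\le Ca$ on the disc $|u-1|<1$. So for $\varepsilon$ and $a_0$ small enough,
\begin{equation}\label{eq:foc}
\RE\big[\zeta\,(\mu(w)-\gamma(w))\big]\ge-\tfrac{c}{100}|\zeta|\qquad\text{for all active $w$ and feasible $\zeta$.}
\end{equation}

Order the points so that $y_1$ is the smallest of the $y_k$. We show that they form one cluster:
\begin{equation}\label{eq:cluster}
|w_k-w_1|\le y_1\quad\text{for all }k.
\end{equation}
This is clear if $y_1=1$. Otherwise $\zeta=1$ is feasible at $w_1$. Since $y_k\ge y_1$,
\[
-\RE m(w_1,w_k)=1-\frac{2y_1(y_1+y_k)}{|w_1+\bar w_k|^2}\ge1-\frac{4y_1y_k}{|w_1+\bar w_k|^2}=|m(w_1,w_k)|^2.
\]
So~\eqref{eq:foc} gives $\sum_kp_k|m(w_1,w_k)|^2+\gamma(w_1)\le c/100$. As $-c/2\le\gamma(w_k)\le\gamma(w_1)$, we get $\sum_kp_k|m(w_1,w_k)|^2\le c$ and $|\gamma(w_k)|\le c$ for all $k$.

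Now let $w=y+i\theta$ be any of the points $w_k$. For each $l$ we have $|w_1+\bar w_l|\le|w+\bar w_1|+|w+\bar w_l|$, and both terms on the right are at least $y$. Hence
\[
|m(w,w_l)-m(w,w_1)|=\frac{2y\,|w_l-w_1|}{|w+\bar w_1||w+\bar w_l|}\le4\,|m(w_1,w_l)|.
\]
Write $m=m(w,w_1)$. Averaging over $l$ gives $|\mu(w)-m|\le4\sqrt c=0.04$. By~\eqref{eq:foc}, $\RE[\zeta m]\ge-0.05|\zeta|$ for every feasible $\zeta$. With $b=\theta-\theta_1$,
\[
m=\frac{y^2-y_1^2-b^2-2iby}{|w+\bar w_1|^2}.
\]
The directions $\zeta=-1$ and $\zeta=-ib$ are feasible, and they give $\RE m\le0.05$ and $|\IM m|\le0.05$. If $y<1$, the direction $\zeta=1$ gives $\RE m\ge-0.05$. If $y=1$, then $|b|\le y$, and the formula for $m$ gives $\RE m\ge-|\IM m|$. In both cases $|m|\le0.1$. Thus $|w-w_1|\le0.1(|w-w_1|+2y_1)$, which proves~\eqref{eq:cluster}.

Finally, we contract the cluster towards $i\theta_1$. The direction $\zeta_k=-(w_k-i\theta_1)/y_k$ is feasible at $w_k$. It has $\RE\zeta_k=-1$, and $|\zeta_k|\le2$ by~\eqref{eq:cluster}. Moreover,
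\[
\sum_kp_k\RE[\zeta_k\mu(w_k)]=\sum_{k,l}p_kp_l\Big(1-2\RE\frac{w_k-i\theta_1}{w_k+\bar w_l}\Big)=0,
\]
because the real parts for $(k,l)$ and $(l,k)$ add up to $1$. So~\eqref{eq:foc} gives $\sum_kp_k\gamma(w_k)\ge-c/50$. On the other hand, \eqref{eq:Diota} and~\eqref{eq:cluster} give $\|\iota(w_k)-\iota(w_l)\|\le\sqrt a\,\rho(w_1)$. Therefore $\|x-\iota(w_k)\|\le\|v\|+\sqrt a\,\rho(w_1)\le2\sqrt a\,\rho(w_k)$. This means that $t\le(c+4a)\rho(w_k)$, so $\gamma(w_k)\le-c/2+2a$ for all $k$. For $a_0\le c/10$ this is a contradiction, and the claim is proved.

\medskip\noindent\emph{Truncation.} Since $\iota(\Omega)$ is compact, for any $\eta>0$ there is a finite-dimensional subspace $V\ni x_*$ within distance $\eta$ of each of its points. Let $P$ be the projection onto $V$. With $B=1400>37^2$, define on $V$
\[
G_0(x)=\min\big\{(r(x)-\delta)_+^2,\ B(1+\|x\|^2)\big\}.
\]
The first term is strictly smaller for $\|x\|\le4$. For $\|x\|\ge4$ we have $r(x)\ge\|x\|^2/8$, so the second is strictly smaller once $\|x\|\ge R$, for an absolute constant $R$.

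Near every point, $G_0$ is touched from above by a function with $C$-Lipschitz gradient. This is clear where $r<\delta$ and where the second term attains the minimum. At the remaining points $r\le C$, and we use $(r_w-\delta)_+^2$ with $w$ active. Indeed, \eqref{eq:scale} gives $r/\rho\le C$ there, so $\|\nabla r_w\|^2\le4r/\rho$ and $r\|\nabla^2r_w\|=2r/\rho$ are bounded. As $G_0$ is continuous, $G_0-\frac{B_1}2\|\cdot\|^2$ is concave for an absolute constant $B_1\ge2B$.

We next check that
\begin{equation}\label{eq:superPL}
\|\xi\|^2\ge aG_0(x)/C\quad\text{for every supergradient $\xi$ of $G_0$ at $x$.}
\end{equation}
We may assume $r(x)>\delta$. By Danskin's theorem, $\xi$ is a convex combination of gradients of the functions attaining the minimum. These gradients are $2(r-\delta)P\nabla r_w(x)$ with $w$ active, or $2Bx$. If $\|x\|\ge4$, each has inner product at least $\|x\|^2$ with $x$, so $\|\xi\|^2\ge\|x\|^2\ge G_0(x)/(2B)$. If $\|x\|<4$, only the first kind occurs, and $\|(I-P)\nabla r_w(x)\|\le148\eta/\delta$. For $\eta$ small enough in terms of $a$ and $\delta$, Claim~\ref{claim:slope} gives~\eqref{eq:superPL}.

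\medskip\noindent\emph{Smoothing.} Following~\cite{LL}, put
\[
G(x)=\max_{x'\in V}\big\{G_0(x')-B_1\|x-x'\|^2\big\}.
\]
The function $G+B_1\|\cdot\|^2$ is a maximum of affine functions, so it is convex. Also,
\[
G(x)-B_1\|x\|^2=\max_{x'}\Big\{G_0(x')-\tfrac{B_1}2\|x'\|^2-\tfrac{B_1}2\|x'-2x\|^2\Big\}
\]
is a partial maximum of a jointly concave function, so it is concave. Hence $G$ is $2B_1$-smooth. The maximizer $x'$ is unique. It is characterized by $2B_1(x'-x)$ being a supergradient of $G_0$ at $x'$, and this vector equals $\nabla G(x)$. Since $G_0(x)\le G(x)\le G_0(x')$, inequality~\eqref{eq:superPL} shows that $G$ is $(a/C)$-PL. Near $0$ and $x_*$ the function $G_0$ vanishes, so $x'=x$ and $G=0$ at these two points. This proves (a). For $\|x\|\ge R$ the maximizer is $x'=B_1x/(B_1-B)$, which proves (b).

In (c), the bound $G_0(x_j)\le\delta^2$ forces $r(x_j)\le2\delta$. By~\eqref{eq:rdist}, there are $\theta_j$ with $\|x_j-\iota(i\theta_j)\|\le C\delta$, and we can take $\theta_0=0$ and $\theta_n=1$. By~\eqref{eq:special}, $|\theta_{j+1}-\theta_j|\le(C\delta)^{2/a}$. Summing over $j$ proves (c).
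\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $G$ from Lemma~\ref{lem:valley}, with $a$ and $\delta$ to be chosen. Put $Z=a^{-1/2}$ and define, on $V\times\re$,
\[
f(x,z)=az^2+U(x,s(z)),\qquad U(x,s)=s^2G(x/s),\qquad s(z)=\frac{z}{1+z^2/Z},
\]
with $U(x,0)=B'\|x\|^2$. Thus the valley of $G$ is inflated and then deflated as $z$ runs from $0$ to $Z$. The only zero of $f$ is the origin. Direct computation gives $|s|\le|z|$, $|zs'/s|\le1$, $|s'|\le1$ and $|ss''|\le C$.

\medskip\noindent\emph{Condition number.} By (a) and (b), $U=Bs^2+B'\|x\|^2+s^2G_1(x/s)$, where $G_1$ is $C$-smooth and supported in the ball of radius $R$. The gradient of the last term in $(x,s)$ has the form $sW(x/s)$, where $W$ is $C$-Lipschitz and supported in the same ball. So $\nabla U$ is $C$-Lipschitz and $|\partial_sU|\le C|s|$. With the bounds on $s$, this shows that $f$ is $C$-smooth.

By continuity it suffices to check the PL inequality for $z\ne0$. By (a), $\|\nabla_xf\|^2\ge aU/C$, which is enough when $U\ge az^2/2$. Suppose $U<az^2/2$. Then $\|x\|\le C|z|$, because either $\|x\|\le R|s|$ or $B'\|x\|^2\le U$. Since $U$ is homogeneous of degree two,
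\[
\Big\langle\nabla f,\Big(\frac{zs'}{s}x,\,z\Big)\Big\rangle=2az^2+2\,\frac{zs'}s\,U\ge az^2.
\]
Hence $\|\nabla f\|^2\ge a^2z^2/C\ge af/C$. So the condition number of $f$ is at most $C_1/a$ for an absolute constant $C_1$. We set $a=C_1/\kappa$.

\medskip\noindent\emph{A short loop.} Consider the $CZ$-Lipschitz map
\[
\Theta_0:[0,1]^2\to V\times\re,\qquad\Theta_0(\sigma,\tau)=\big(\sigma\,s(Z\tau)\,x_*,\ Z\tau\big).
\]
On the sides $\sigma=0$, $\sigma=1$ and $\tau=0$ we have $f\circ\Theta_0\le1$. On the side $\tau=1$ we have $s(Z)\le1$, so $f\circ\Theta_0\le C_2$ for an absolute constant $C_2\ge1$. Thus $\Theta_0$ maps the boundary of the square into $K=\{f\le C_2\}$. Put $z_1=\sqrt Z$ and $s_1=s(z_1)=\sqrt Z/2$, and choose $\delta=\sqrt{C_2}/s_1\le Ca^{1/4}$. For large $\kappa$ we have $a\le a_0$ and $\delta\le1$.

Let $\Phi$ be as in the theorem, with distortion $\Delta$. The set $\Phi(K\times\cK)=\{g\le C_2\}$ is closed and convex, so the nearest-point projection $\Pi$ onto it is $1$-Lipschitz. The first component of $\Phi^{-1}\Pi\Phi(\cdot,0)$ is then a $\Delta$-Lipschitz retraction onto $K$. Composing it with $\Theta_0$ gives a $CZ\Delta$-Lipschitz map $\Theta:[0,1]^2\to K$ that agrees with $\Theta_0$ on the boundary.

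\medskip\noindent\emph{Every filling is large.} The closed set on which the $z$-coordinate of $\Theta$ equals $z_1$ separates the sides $\tau=0$ and $\tau=1$. It therefore contains a compact connected set $Y$ meeting the other two sides. It can meet them only at $(0,z_1/Z)$ and $(1,z_1/Z)$, whose images are $(0,z_1)$ and $(s_1x_*,z_1)$.

Divide the square into $N^2$ closed cells, with $N\le CZ\Delta$, so that the image of each cell has diameter at most $1$. Since $Y$ is connected, its two boundary points are joined by a chain of at most $N^2$ steps in $Y$, with consecutive points in a common cell. The images $(x_j,z_1)$ of these points satisfy $\|x_{j+1}-x_j\|\le1$ and $s_1^2G(x_j/s_1)\le C_2$. Lemma~\ref{lem:valley}(c) applies to the points $x_j/s_1$, and gives
\[
(CZ\Delta)^2\ge N^2\ge(Ca^{1/4})^{-2/a}.
\]
For small $a$ this implies $\Delta\ge a^{-1/(8a)}$, which is at least $\kappa^{c_0\kappa}$.
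\end{proof}

The same function separates the PL condition from uniform conditioning of the tangent kernel.

\begin{corollary}
Let $f$ be as in Theorem~\ref{thm:lower}. If $f=\frac12\|F\|^2$ for a $C^1$ map $F:\re^d\to\re^n$ with $0\prec\mu_-I\preceq J_FJ_F^T\preceq\mu_+I$ everywhere, then $\mu_+/\mu_-\ge\kappa^{2c_0\kappa}$.
\end{corollary}

\begin{proof}
$F$ is a submersion and $F^{-1}(0)$ is a point, so $n=d$. By Hadamard's global inverse function theorem, $F$ is a diffeomorphism of $\re^d$. Its distortion is at most $\sqrt{\mu_+/\mu_-}$. Apply Theorem~\ref{thm:lower} with $\cK=\{0\}$.
\end{proof}

\section{Necessity of the Additional Parameter}\label{sec:param}

\begin{theorem}\label{thm:param}
There are smooth PL functions $f,g:\re^6\to\re$ with $S_f=S_g$ whose level sets $\{f=1\}$ and $\{g=1\}$ are not homeomorphic. In particular, no homeomorphism $\Phi$ of $\re^6$ satisfies $g\circ\Phi=f$.
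\end{theorem}

As before, ``smooth PL'' refers to a Lipschitz gradient. The two functions are $C^\infty$ away from the origin, and their solution set is the cone over a knot. We use the following classical facts. All h-cobordisms between manifolds with boundary are products along the boundary.
\begin{enumerate}
\item[(T1)] On a compact connected oriented $C^\infty$ $5$-manifold $X$, every element of $\mathrm{Wh}(\pi_1X)$ is the torsion $\tau(W,X)$ of an h-cobordism $(W;X,X')$. Torsions add under stacking, and $W$ is a product when its torsion vanishes. Also $\tau(W,X')=-\overline{\tau(W,X)}$, where the bar is induced by inverting group elements \cite[\S\S10--11]{Milnor66}.
\item[(T2)] Compact topological manifolds have canonical simple homotopy types, obeying the usual sum formula, and homeomorphisms are simple \cite{Chapman,KirbyS}. The group $\mathrm{Wh}(\Z)$ is trivial \cite{Milnor66}.
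\item[(T3)] The $2$-twist spin of a knot in $S^n$ is a knot in $S^{n+1}$ whose exterior fibers over the circle. Its group is obtained from that of the original knot by making the square of a meridian central \cite{Zeeman}.
\end{enumerate}

\begin{proof}
\emph{The knot.} Spin the figure-eight knot, which preserves its group, and let $\Sigma\subset S^5$ be the $2$-twist spin of the result. Let $X$ be the complement of an open tubular neighborhood of $\Sigma$. Then $\partial X=S^3\times S^1$. By (T3), $X$ fibers over the circle and
\[
\pi_1X=\langle b,m\mid b^5=1,\ mbm^{-1}=b^{-1}\rangle.
\]
The element $u=b+b^{-1}-1$ is a unit of the group ring, with inverse $b^2+b^{-2}-1$, and $\bar u=u$. Let $(W_N;X,X_N)$ be an h-cobordism with torsion $[u^N]$.

\begin{claim}\label{claim:distinct}
For large $N$, the interiors of $X$ and $X_N$ are not homeomorphic.
\end{claim}

Let $Y$ be a finite complex with $\pi_1Y\cong\pi_1X$, and let $D_5\subset O(2)$ be the dihedral group of order ten. There are finitely many homomorphisms $\vartheta=(\vartheta_1,\vartheta_2):\pi_1Y\to D_5\times\Z$ with $\vartheta_2$ onto. Each gives a two-dimensional representation $t^{\vartheta_2}\vartheta_1$ over the field $\re(t)$. When the twisted chain complex of $Y$ is acyclic, its Reidemeister torsion is a non-zero rational function, defined up to a factor $\pm t^k$. Let $I(Y)$ be the finite set of absolute values of the leading coefficients of these functions. It is an invariant of simple homotopy type.

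For $X$, let $\vartheta$ send $b$ to (rotation by $2\pi/5$, $0$) and $m$ to (a reflection, $1$). The infinite cyclic cover of $X$ has the homotopy type of the compact fiber, so its twisted homology is finite-dimensional over $\re$. The complex over $\re(t)$ is therefore acyclic, and it contributes a number $i_0>0$ to $I(X)$. The matrix of $u$ has determinant $\beta=(2\cos\frac{2\pi}5-1)^2\in(0,1)$. By (T1), $\tau(W_N,X)-\tau(W_N,X_N)=[u^{2N}]$. So $I(X_N)$ contains $i_0\beta^{\pm2N}$, where the sign depends only on conventions. For large $N$ this number is not in $I(X)$, so $X$ and $X_N$ are not simple homotopy equivalent.

Suppose their interiors were homeomorphic, and identify them. Deleting open collars gives a compact copy of $X$ in the interior of a compact copy of $X_N$. The region between the two boundaries is an h-cobordism, because collar neighborhoods of infinity of the two kinds can be nested alternately. Its torsion lies in $\mathrm{Wh}(\pi_1\partial X)=\mathrm{Wh}(\Z)=0$. By (T2), the inclusion is a simple homotopy equivalence. This contradiction proves the claim.

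\medskip\noindent\emph{The functions.} Fix such an $N$. Stacking $W_N$ with an h-cobordism of opposite torsion gives a product. This embeds $X_N$ as a hypersurface in $X\times(-\frac12,\frac12)$ that coincides with $X\times\{0\}$ near the boundary. In $X\times\re$, the region between $X_N$ and its translate by $1$ consists of the same two h-cobordisms in the reverse order. Its torsion vanishes, so it too is a product, compatibly with the given product structure near $\partial X$. Extending its height function periodically, and matching collars, gives a $C^\infty$ function $p:X\times\re\to\re$ without critical points such that
\[
p^{-1}(0)=X_N,\qquad p(x,t+1)=p(x,t)+1,\qquad p(x,t)=t\ \text{ for $x$ near }\partial X.
\]
Extend $p$ to $S^5\times\re$ by setting $p(x,t)=t$ for $x\notin X$. Let $\chi$ be a $C^\infty$ function on $S^5$ that equals $1$ on $X$, equals $\dist(\cdot,\Sigma)^2$ near $\Sigma$, and is positive off $\Sigma$. Define $f(0)=g(0)=0$ and, for $x\in S^5$,
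\[
f(e^tx)=e^{2t}\chi(x),\qquad g(e^tx)=e^{2p(x,t)}\chi(x).
\]

Both functions vanish exactly on the cone over $\Sigma$, and both are multiplied by $e^2$ when the argument is multiplied by $e$. So their Hessians are bounded on $\re^6\setminus\{0\}$ and their gradients are Lipschitz. Neither has a critical point off the cone. For $g$ over the interior of $X$ this holds because $p$ has none, and in all other cases the radial derivative is positive. Near the cone, away from the origin, the two functions coincide and $\|\nabla f\|^2/f$ tends to $4$. By compactness of the shell $\{0\le t\le1\}$ and scale invariance, both functions are PL.

Finally, $\{f=1\}$ is $X$ with an open collar attached, and $\{g=1\}$ is $X_N$ with an open collar attached. By Claim~\ref{claim:distinct} they are not homeomorphic.
\end{proof}

\end{document}
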